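# The exact error of the exponential Bernstein–von Mises approximation under a Gamma–uniform mixture prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of size $n$ is drawn from $f_0(\cdot-\theta_0)$, where $f_0$ is an unknown decreasing density with a jump at 0. Van Der Molen Moris (2019) introduced a smoothness-adaptive mixture prior for this model, under which the rescaled marginal posterior of $\theta$ tends to the exponential law with rate $\gamma=f_0(0)$. We find the error of this approximation, including its constant.

We assume that $f_0$ is twice continuously differentiable, has a regular and exponentially bounded tail, has slope $-b<0$ at 0, and is not itself one of the mixtures. The base density of the prior behaves like $\epsilon^a$ at 0, the prior of $\theta$ is locally Lipschitz, and the other hyperparameters satisfy conditions (P1)–(P4) below. The posterior is then exponential with the smaller rate
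$$\gamma-\Big(\frac{(a+1)\gamma b\log n}{2n}\Big)^{1/3},$$
up to $o((\log n/n)^{1/3})$ in expected total variation. The error in the Bernstein–von Mises theorem is therefore of exact order $(\log n/n)^{1/3}$, however smooth $f_0$ is. Under the same assumptions we obtain the leading term of the coverage error of one-sided credible intervals for $\theta_0$. We also show that the coverage of equal-tailed credible intervals for $f_0(0)$ tends to zero.

## Lay Summary

Uncertainty about the smallest possible value of a variable depends on how densely observations fall just above that value. We study a Bayesian method designed to benefit from smoothness of the unknown density. Very near the minimum, the method fits a staircase even when the truth is smooth, and the first stair is slightly too low. For a class of decreasing densities we calculate how much too low it is, and how much this lengthens the reported intervals.

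# 1 Introduction

## 1.1 Overview

Let $X_1,\dots,X_n$ be i.i.d. with density $f(\cdot-\theta)$, where $f$ is non-increasing on $[0,\infty)$ and vanishes on the negative half-line. Chapter 3 of the thesis [14], which is joint work of its author with Bochkina, Rousseau and Salomond, models $f$ as a mixture of uniform densities smoothed by a Gamma kernel. That chapter gives three results on suitable Hölder classes:

- the posterior of $f$ contracts at the rate $n^{-\beta/(2\beta+1)}$, up to logarithms, for every smoothness $\beta>1$ (Theorem 8);
- it is uniformly consistent near 0 (Proposition 6);
- for $\beta>3/2$, the posterior $\Pi_n$ of $n(X_{(1)}-\theta)$ converges in total variation to the exponential law $\mathcal E(\gamma)$, where $\gamma=f_0(0)$ (Theorem 10).

The last result, a Bernstein–von Mises (BvM) theorem, comes without a rate. Since $\gamma$ can be estimated at the rate $n^{-\beta/(2\beta+1)}$ and the prior is adaptive, one might expect that rate in the BvM theorem too. We show that this is false. Under the conditions of Sections 2.2 and 2.3, Theorem 1 gives
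$$\Big(\frac n{\log n}\Big)^{1/3}\|\Pi_n-\mathcal E(\gamma)\|_{TV}\longrightarrow\frac1e\Big(\frac{(a+1)|f_0'(0)|}{2\gamma^2}\Big)^{1/3}. \tag{1.1}$$
This holds at each density satisfying the conditions, for example the truncated normal $f_0(x)\propto e^{-x-x^2/2}$. The only feature of the prior that enters the limit is the exponent $a$ of its base density at 0.

The constant has a simple heuristic explanation. The width of a Gamma kernel is proportional to its distance from the endpoint, so close to the endpoint the smoothing has almost no effect and $f$ resembles a staircase. Write $b=|f_0'(0)|$. At distance about $n^{-1/3}$ from the endpoint, each stair costs $\lambda=\frac{a+1}3\log n$ in log prior probability. A stair of width $w$ also loses $nb^2w^3/(24\gamma)$ in log-likelihood. The total cost per unit length is smallest at $w=(12\gamma\lambda/(nb^2))^{1/3}$, and the first stair then has height $\gamma-bw/2$. Proposition 2 makes this rigorous, and Proposition 3 shows that the likelihood of $\theta$ responds to exactly this height.

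Section 2 contains the statements and Section 3 the proofs. The proofs do not rely on the results of [14].

## 1.2 Literature Review

Exponential posterior limits for a known density with a jump go back to Ibragimov and Has'minskii [7]. In parametric nonregular models, Ghosal and Samanta [5] expanded the posterior beyond its limit and Ghosal [3] studied the coverage of credible intervals. Kleijn and Knapik [9] proved a semiparametric exponential BvM theorem for densities with a bounded logarithmic derivative. Their theorem and that of [14] are the closest to ours, and both are first-order statements. In regular semiparametric models, Cheng and Kosorok [2] and Yang, Cheng and Dunson [17] bound second-order errors from above in terms of the convergence rate of the nuisance parameter. Here the error is identified exactly, and it is polynomially larger than the Hellinger rate of the nuisance parameter.

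Estimating a decreasing density at 0 is known to be delicate. Woodroofe and Sun [16] showed that maximum likelihood is inconsistent there. They, and later Kulikov and Lopuhaä [10], gave corrections with rate $n^{-1/3}$. For Dirichlet mixtures of unsmoothed uniforms with a known endpoint, Salomond [12] studied pointwise consistency. Jongbloed, van der Meulen and Pang [8] obtained the upper bound $n^{-2/9}$ at 0, up to logarithms and under a restriction on the prior, and their simulations suggest $n^{-1/3}$.

The balance behind our constant resembles Scott's calculation of histogram bin widths [13] and the jump-penalised fitting studied by Mumford and Shah [11]. Proposition 1 uses standard tools: prior mass bounds [4], bracketing [15], and moment matching as in [6] and [1].

# 2 Second-order BvM Theorem for a Mixture Prior

## 2.1 Setup and Notation

We write $E_0$ for expectation under the true parameter $(\theta_0,f_0)$, and $F_0$ for the distribution function of $f_0$. The total variation distance is the supremum over events, and $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

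Constants $c,C$, and those implied by $\lesssim$, may depend on $f_0$ and on the constants in the prior. The notation $\tilde O(x)$ means a quantity bounded in absolute value by $(\log n)^Cx$. All statements are for $n$ large enough.

## 2.2 Mixture Prior

The prior of [14, Section 3.3.1] takes $f=f_{P,z}$, where
$$f_{P,z}(x)=\int\frac{(z/\epsilon)^z}{\Gamma(z)}\int_x^\infty y^{z-2}e^{-zy/\epsilon}\,dy\,dP(\epsilon),\qquad dP\propto p\,\epsilon^2dQ^{(0)}+(1-p)\,dQ^{(1)} .$$
Here $Q^{(0)}$ and $Q^{(1)}$ are Dirichlet processes on $(0,\delta_n)$ and $[\delta_n,\infty)$, with fixed masses $M^{(0)},M^{(1)}$ and base densities $g^{(0)},g^{(1)}$. The variables $Q^{(0)}$, $Q^{(1)}$, $p\in(0,p_n)$, $z>2$ and $\theta$ are independent. Put $r_n=p_n/(1-p_n)$. We assume the following, for some $a>-1$ and $A>0$.

**(P1)** $(\log n)^{-A}\le g^{(0)}(\epsilon)/\epsilon^a\le(\log n)^A$ on $(0,\delta_n)$, and $g^{(1)}(\epsilon)\ge(\log n)^{-A}(1+\epsilon)^{-A}$ on $[\delta_n,\infty)$.

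**(P2)** $C_0\log n\le r_n\le\delta_n^{-2}\le(\log n)^A$, where $C_0$ is a large constant depending only on $f_0$. The density of $p$ on $(0,p_n)$ lies between two positive constants.

**(P3)** For large $x$, $\Pi(x\le z\le2x)\ge e^{-\sqrt x(\log x)^A}$ and $\Pi(z\ge x)\le e^{-c\sqrt x}$.

**(P4)** $\theta$ has a fixed probability density $\pi$, which is positive and Lipschitz near $\theta_0$.

Power-law base densities, a Gamma prior on $\sqrt z$, a uniform prior on $p$ and a Student prior on $\theta$ all qualify. So does the tuning (3.24) of [14], with $s=1$ and a large constant. If $r_n/\log n\to\infty$, the lower bound in (P2) holds whatever the value of $C_0$.

It is convenient to reparametrise. Let $k=z-1$ and $t=k\epsilon/(k+1)$. Let $V$ be a Gamma variable with shape and rate both equal to $k$, and let $S_k$ be its survival function. Thus $EV=1$ and $\operatorname{Var}V=1/k$. Let $W$ be the image of $t^{-1}dP(\epsilon)$ under $\epsilon\mapsto t$, and put $u(x)=W((x,\infty))$. Then
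$$f(x)=\int S_k(x/t)\,dW(t)=E\,u(x/V). \tag{2.1}$$
Set $r=p/(1-p)\le r_n$ and $\nu=rQ^{(0)}$. Then $dP=(\epsilon^2d\nu+dQ^{(1)})/Z$, with $Z=1+\int\epsilon^2d\nu\in[1,2]$. Hence every prior draw satisfies
$$\int t\,dW=1,\qquad\int t^{-1}dW\le4(r_n+\delta_n^{-2})=\tilde O(1),\qquad f(0)=u(0)=\tilde O(1). \tag{2.2}$$

## 2.3 Functional Class

The true density $f_0$ is positive and non-increasing on $[0,\infty)$, and satisfies three conditions.

**(F1)** $f_0\in C^2[0,\infty)$ and, for some $L$, $f_0(x)\le Le^{-x/L}$ and $|f_0'(x)|+|f_0''(x)|\le L(1+x)^Lf_0(x)$.

**(F2)** $b:=-f_0'(0)>0$.

**(F3)** $f_0\ne f_{P,z}$ for every $z\ge2$ and every probability measure $P$.

By Lemma 1 below, every bounded $f_{P,z}$ is analytic on $(0,\infty)$ and decays no faster than some exponential. So (F3) holds whenever $f_0$ is not analytic, and whenever its tail is lighter than every exponential.

We define
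$$\gamma=f_0(0),\qquad\eta_n=\Big(\frac{\log n}n\Big)^{1/3},\qquad\rho_n=\Big(\frac{(a+1)b}{2\gamma^2}\Big)^{1/3}\eta_n,\qquad\gamma_n=\gamma(1-\rho_n).$$
Conditions (P1)–(P4) and (F1)–(F3) are assumed from now on.

## 2.4 Posterior Concentration with known $\theta$

In the next three propositions, $Y_1,\dots,Y_{n-1}$ are i.i.d. from $f_0$. We write $\ell_n(f)=\sum_i\log f(Y_i)$ and $d\Pi_Y\propto e^{\ell_n(f)}d\Pi$.

**Proposition 1.** *There are sequences $n^{2/5}\le\bar k_n=\tilde O(n^{2/5})$ and $\varepsilon_n=\tilde O(n^{-2/5})$ such that the set*
$$\mathcal G_n=\{k\le\bar k_n,\ d_H(f,f_0)\le\varepsilon_n\}$$
*satisfies $\Pi_Y(\mathcal G_n^c)\le e^{-n^{1/5}}$ with probability $1-O(1/n)$.*

The proof is in Section 3.2.

## 2.5 Bias at the boundary

The global error is much smaller than $\eta_n$. Nevertheless, $f(0)$ has a deterministic bias of order $\eta_n$, which dominates its posterior spread.

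**Proposition 2.** $\ E\int|f(0)-\gamma_n|\,d\Pi_Y=o(\eta_n)$.

The proof, in Section 3.3, is the main part of the argument.

## 2.6 Interaction Term

For a first-order theorem it is enough that the interaction between $\theta$ and $f$ vanishes. We need its leading term.

**Proposition 3.** *With probability $1-O(1/n)$, uniformly over $\mathcal G_n$ and $0\le h\le\log^2n$,*
$$\sum_{i=1}^{n-1}\log\frac{f(Y_i+h/n)}{f(Y_i)}=-hf(0)+\tilde O(n^{-7/20}).$$

The remainder is $o(\eta_n)$ because $7/20>1/3$. The proof is in Section 3.4.

## 2.7 Main result

Let $\Pi_n$ be the marginal posterior law of $h=n(X_{(1)}-\theta)$ given $X_1,\dots,X_n$.

**Theorem 1.** *Under (P1)–(P4) and (F1)–(F3),*
$$E_0\|\Pi_n-\mathcal E(\gamma_n)\|_{TV}=o(\eta_n).$$
*In particular, (1.1) holds in mean, and hence in probability.*

**Corollary 1.** *Under the same conditions, fix $\alpha\in(0,1)$.*

*(a) Let $q_n$ be the $(1-\alpha)$-quantile of $\Pi_n$. The credible interval $[X_{(1)}-q_n/n,\,X_{(1)}]$ contains $\theta_0$ with probability*
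$$1-\alpha+\alpha\log(1/\alpha)\,\rho_n+o(\eta_n).$$

*(b) The equal-tailed $(1-\alpha)$ credible interval for $f(0)$ contains $f_0(0)$ with probability tending to 0.*

Both results are proved in Section 3.5.

*Remark 1.* The order $\eta_n$ comes from the prior and is not a limit of the data. If $f_0$ is $\beta$-Hölder near 0, a standard boundary kernel estimator $\hat\gamma$, computed from the differences $X_i-X_{(1)}$, has error $O_P(n^{-\beta/(2\beta+1)})$. The same is then true of $\|\mathcal E(\hat\gamma)-\mathcal E(\gamma)\|_{TV}$. Under (F1) this is already $O_P(n^{-2/5})$.

# 3 Proofs

Let $\mathbb P_n$ and $F_n$ be the empirical measure and distribution function of the $Y_i$, and let $P_0$ be the law with density $f_0$. Integrating the bound $f_0(y)\le\min(f_0(x),Le^{-y/L})$ over $y\ge x$ gives
$$1-F_0(x)\lesssim f_0(x)\log\big(e+1/f_0(x)\big). \tag{3.1}$$
By (F1), $f_0$ is Lipschitz, and $|f_0'|+|f_0''|=\tilde O(f_0)$ on any interval $[0,C\log n]$.

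## 3.1 The Gamma kernel

**Lemma 1.** *Let $k\ge1$ and $y\ge0$.*

*(a) $|S_k'|\le kS_k$ and $1-S_k(y)\le ey$. Also $S_k(y/H)\le S_k(y)^{1/H}$ for $0<H\le1$.*

*(b) $(1+y)|S_k'(y)|\lesssim\sqrt k$. If $0<\sigma\le\min(k^{-1/2},1/2)$, then $|S_k'(y)|\lesssim\sigma^{-1}S_k((1-\sigma)y)$.*

*(c) The map $s\mapsto S_k(e^s)$ extends analytically to $|\operatorname{Im}s|\le k^{-1/2}$, where its modulus is at most $e$.*

*Proof.* (a) The first bound follows by integrating $|S_k'(y+w)|\ge|S_k'(y)|e^{-kw}$ over $w>0$. The second follows from the Chernoff bound $1-S_k(y)\le(ye^{1-y})^k$ for $y\le1$. The third holds because $\log S_k$ is concave and vanishes at 0.

(b) The first bound is Stirling's formula. It implies the second when $(1-\sigma)y<1$, since $\inf_kS_k(1)>0$. Otherwise $|S_k'|$ decreases on $[(1-\sigma)y,y]$, so $S_k((1-\sigma)y)\ge\sigma y|S_k'(y)|$.

(c) Write $S_k(e^s)=\frac{k^k}{\Gamma(k)}\int_0^\infty\exp\{k(s+w)-ke^{s+w}\}\,dw$. If $\operatorname{Im}s=\vartheta\in[-1,1]$, the modulus is at most $(\cos\vartheta)^{-k}\le e^{k\vartheta^2}$. ∎

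By (2.2) and part (a), every prior draw satisfies
$$u(0)-u(x)=\tilde O(x),\qquad f(0)-f(x)=\tilde O(x). \tag{3.2}$$

## 3.2 Proof of Proposition 1

Choose $T\lesssim\log n$ with $f_0(T)=n^{-3}$. By (3.1), all the $Y_i$ lie in $[0,T]$ with probability $1-O(1/n)$.

*Approximation.* Fix $z\in[n^{2/5},2n^{2/5}]$ and let $f_k^*(x)=Ef_0(x/V)$. This is (2.1) with $dW=-f_0'(t)\,dt$. The event $|V-1|>n^{-1/10}$ has probability at most $2e^{-cn^{1/5}}$. Off this event we expand $f_0(x/V)$ to second order, and use $E(V^{-1}-1)=O(1/k)$ and $E(V^{-1}-1)^2=O(1/k)$. Together with (3.1), this gives
$$\sup_{[0,T]}|f_k^*/f_0-1|=\tilde O(n^{-2/5}),\qquad\int_T^\infty f_k^*=E\big[V\{1-F_0(T/V)\}\big]=\tilde O(n^{-3}). \tag{3.3}$$

Restrict $-f_0'(t)\,dt$ to $[n^{-5},\log^2n]$. Cut this range into $\tilde O(n^{1/5})$ half-open intervals of length at most $k^{-1/2}$ in $\log t$, with a cut at the point corresponding to $\epsilon=\delta_n$. On each interval, Carathéodory's theorem gives a measure with $O(\log n)$ atoms that has the same integrals of $t$, $1/t$ and $(\log t)^j$, $0\le j\le10\log n$. Call the sum of these measures $W^*$. By Lemma 1(c) and Taylor's theorem, $\int S_k(x/t)\,dW^*$ is uniformly within $O(n^{-5})$ of $f_k^*$. Also $\int t\,dW^*=1-O(n^{-5})$.

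After normalisation, $W^*$ corresponds to parameters $(r^*,Q^{(0)*},Q^{(1)*})$ with $\tilde O(n^{1/5})$ atoms. Since $\delta_n\to0$,
$$r^*=(1+o(1))\int_{n^{-5}}^{k\delta_n/(k+1)}|f_0'(t)|\,\frac{dt}t\le\frac{r_n}2$$
when $C_0$ is large.

*Prior mass.* Partition $(0,\delta_n)$ and $[\delta_n,\infty)$ into cells of length of order $n^{-6}$. In each of the two ranges, merge all cells that contain no atom. Require that $|r-r^*|\le n^{-6}$, and that the cell masses of $Q^{(i)}$ and $Q^{(i)*}$ differ by at most $n^{-6}$ in $\ell_1$ for $i=0,1$.

The functions $\epsilon^2t^{-1}S_k(x/t)$ on $(0,\delta_n)$ and $t^{-1}S_k(x/t)$ on $[\delta_n,\infty)$ are $\tilde O(1)$. By Lemma 1(b), they are Lipschitz in $\epsilon$ with constant $\tilde O(\sqrt k)$, uniformly in $x$. So these requirements imply $\|f-f_k^*\|_\infty\le n^{-4}$.

By (P1), all the Dirichlet parameters involved are at least $n^{-C}$. In dimension $D\le n$, an $\ell_1$-ball of radius $n^{-6}$ in the simplex contains a cube of side $n^{-C}$ on which all coordinates exceed $n^{-C}$. The Dirichlet density on that cube is at least $n^{-C'D}$. With (P2) and (P3), it follows that the set
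$$\mathcal B=\{n^{2/5}\le z\le2n^{2/5},\ \|f-f_k^*\|_\infty\le n^{-4}\}$$
has prior probability at least $\exp\{-\tilde O(n^{1/5})\}$.

*Denominator.* By (3.3), on $\mathcal B$ we have $\sup_{[0,T]}|f/f_0-1|\le\bar\varepsilon:=n^{-2/5}\log^Cn$ and $\int_0^T(f-f_0)\ge-\bar\varepsilon^2$. Consider the function $1_{[0,T]}\int\log(f/f_0)\,d\Pi(f\mid\mathcal B)$. It is bounded by $2\bar\varepsilon$ and has $P_0$-mean at least $-2\bar\varepsilon^2$. The inequalities of Jensen and Hoeffding give, with probability $1-O(1/n)$,
$$\int e^{\ell_n(f)-\ell_n(f_0)}d\Pi\ge\Pi(\mathcal B)\,e^{-3n\bar\varepsilon^2}\ge\exp\{-\tilde O(n^{1/5})\}. \tag{3.4}$$

*Numerator.* The same integral restricted to $\{k>\bar k_n\}$ has expectation at most $e^{-c\sqrt{\bar k_n}}$. By Markov's inequality and (3.4), this set has posterior mass at most $\frac12e^{-n^{1/5}}$ with probability $1-O(1/n)$, once $\bar k_n=n^{2/5}\log^Cn$ with $C$ large.

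Now let $k\le\bar k_n$ and $\sigma=\bar k_n^{-1/2}$. By Lemma 1(c), $f(e^s)$ is analytic and $\tilde O(1)$ on $|\operatorname{Im}s|\le\sigma$. Cover $[-5\log n,\log T]$ by $\tilde O(n^{1/5})$ intervals of length $\sigma$. On an interval with centre $s_0$, the function is within $n^{-4}$ of a polynomial in $(s-s_0)/\sigma$ of degree $O(\log n)$ with coefficients $\tilde O(1)$. On $[0,n^{-5}]$ we use (3.2). Rounding the coefficients splits $\{k\le\bar k_n\}$ into $\exp\{\tilde O(n^{1/5})\}$ classes, each of diameter at most $n^{-3}$ in the supremum norm on $[0,T]$.

Let $\varepsilon_n=n^{-2/5}\log^{C'}n$, and suppose that a class contains some $f_1$ with $d_H(f_1,f_0)>\varepsilon_n$. Its envelope $\bar f=f_1+n^{-3}$ satisfies $\int_0^T(\bar ff_0)^{1/2}\le1-\varepsilon_n^2/3$. Markov's inequality gives
$$\Pr\Big(\max_iY_i\le T,\ \prod_i(\bar f/f_0)(Y_i)\ge e^{-n\varepsilon_n^2/4}\Big)\le e^{-n\varepsilon_n^2/6}.$$
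For $C'$ large, a union bound and (3.4) complete the proof. ∎

We record some deterministic properties of $\mathcal G_n$.

**Lemma 2.** *Uniformly over $\mathcal G_n$:*

*(i) $\|f-f_0\|_\infty=\tilde O(n^{-4/15})$;*

*(ii) $f_0/2\le f\le2f_0$ wherever $f_0\ge n^{-3/4}/2$;*

*(iii) $k\to\infty$;*

*(iv) $\sup_{x\ge n^{-1/5}}|u(x)-f_0(x)|/x\to0$.*

*Proof.* (i) Since $f=\tilde O(1)$, we have $\|f-f_0\|_2=\tilde O(n^{-2/5})$. So the averages of $f$ and $f_0$ over any interval of length $w=n^{-4/15}$ differ by $\tilde O(w)$. As $f$ is monotone and $f_0$ is Lipschitz, this proves the claim for $x\ge w$. For $x<w$ use (3.2).

(ii) Let $w=(\log n)^{-L-1}$. Within distance $w$ of such a point $x$, the density $f_0$ varies by a factor $1+o(1)$. If $x\ge w$, a violation at $x$ would by monotonicity give $d_H^2\gtrsim wn^{-3/4}$, which exceeds $\varepsilon_n^2$. If $x<w$, use (i).

(iii) Otherwise there is a sequence of parameters along which $f\to f_0$ uniformly and $k\to k_\infty\in[1,\infty)$. The functions $u$ are monotone and uniformly bounded, because $u(0)=f(0)$. By Helly's theorem, a subsequence converges pointwise to some $u_\infty$. Scheffé's lemma and (2.1) give $f_0(x)=Eu_\infty(x/V)$, with $V$ of shape $k_\infty$. Integrating shows that $u_\infty$ is a non-increasing probability density, and hence a scale mixture of uniforms. This contradicts (F3).

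(iv) Put $U=u(0)-u$ and $\bar U(x)=f(0)-f(x)=EU(x/V)$, and let $x\ge n^{-1/5}$. By (i), $\bar U(x)\lesssim x$. Since $\Pr(V\le2)\ge1/2$, also $U(x)\le2\bar U(2x)\lesssim x$. With $\kappa=k^{-1/4}$,
$$\bar U((1+\kappa)x)\ge U(x)\Pr(V\le1+\kappa),\qquad\bar U((1-\kappa)x)\le U(x)+Cx\,E[V^{-1};V<1-\kappa].$$
By (iii), $u(x)$ therefore lies between $f((1+\kappa)x)$ and $f((1-\kappa)x)$, up to $o(x)$. By (i), both equal $f_0(x)+o(x)$. ∎

## 3.3 Proof of Proposition 2

The plan is to condition on the prior variables outside a window $(0,H]$ and to compare configurations inside it. We first shrink the window from order $n^{-1/5}$ to order $\eta_n$. We then identify the first stair.

### Preliminaries

For $\omega\in\{(\log n)^{1/4},\log n\}$, define the data event
$$\Omega(\omega)=\Big\{|F_n(x)-F_0(x)|\le\omega\sqrt{(x\vee n^{-1/2})/n}\ \text{ for all }x\in[0,2]\Big\}.$$
The process $(F_n-F_0)/(1-F_0)$ is a martingale in $x$. Apply Doob's inequality with Bernstein's exponential bound on each of the $O(\log n)$ intervals $[0,2^jn^{-1/2}]\subset[0,4]$. This gives
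$$\Pr(\Omega(\omega)^c)\lesssim e^{-c\omega^2}\log n. \tag{3.5}$$

Let $\tau(x)=\gamma-bx$ be the tangent to $f_0$ at 0, and set
$$\mathcal A(H)=\mathcal G_n\cap\{|u(x)-f_0(x)|\le bx/10\text{ for all }x\ge H\}.$$
By Lemma 2(iv), $\mathcal A(H)=\mathcal G_n$ for $H\ge n^{-1/5}$. We consider windows with
$$(\omega^4/n)^{1/3}\le H\le4n^{-1/5}, \tag{3.6}$$
so that $nH^3\ge\log n$. Every $o(\cdot)$ below is uniform over such $H$ and over the parameters considered.

Given $k$, regard $\nu$ as a measure in the variable $t$. The *outer variables* $\mathcal O$ are $k$, $Q^{(1)}$ and the restriction of $\nu$ to $\{t>H\}$. The *inner part* is the restriction of $\nu$ to $(0,H]$.

Let $W^\circ,u^\circ,f^\circ,Z^\circ,r^\circ$ be the quantities obtained when the inner part is set to zero. They depend only on $\mathcal O$, and $u^\circ$ equals a constant $y$ on $[0,H]$. Define
$$d\mu=\frac{(1+1/k)^2}{Z^\circ}\,t\,d\nu\ \text{ on }(0,H],\qquad v(x)=\mu((x,H]),\qquad\varphi(x)=Ev(x/V).$$
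Whenever $r\le r_n$,
$$u=\frac{u^\circ+v}{1+\int\varphi},\qquad f=\frac{f^\circ+\varphi}{1+\int\varphi},\qquad v(0)\le4r_nH,\qquad\int\varphi=\int v=\tilde O(H^2). \tag{3.7}$$

Call $\mathcal O$ *admissible* if some inner part completes it to a member of $\mathcal A(H/2)$. For admissible $\mathcal O$, Lemma 2 and (3.7) give
$$k\to\infty,\qquad u^\circ(4)\gtrsim1,\qquad|u^\circ(x)-\gamma|\lesssim x\vee H,\qquad|y-\tau(H)|\le(b/10+o(1))H. \tag{3.8}$$
Moreover $W^\circ((H,2H])\ge bH/2$ and $W^\circ((H,x])\lesssim x$. On $\{t>H,\ \epsilon<\delta_n\}$, the measure $d\nu$ is comparable to $t^{-1}dW^\circ$. Hence, for $C_0$ large,
$$1\lesssim r^\circ\le r_n/2. \tag{3.9}$$

### The likelihood inside the window

Put
$$J(v)=\frac n{2\gamma}\int_0^H(y+v-\tau)^2 .$$

**Lemma 3.** *On $\Omega(\omega)$, for admissible $\mathcal O$ and every inner part with $r\le r_n$,*
$$\ell_n(f)-\ell_n(f^\circ)=J(0)-J(v)+o\big(J(v)+nH^3\big).$$

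*Proof.* Let $\Delta=H^3+\|v\|_2^2$, so that $n\Delta$ is comparable to $J(v)+nH^3$. With $\chi=\log(1+\varphi/f^\circ)$, (3.7) gives
$$\ell_n(f)-\ell_n(f^\circ)=(n-1)\Big\{\mathbb P_n\chi-\int\varphi+\tilde O(H^4)\Big\}.$$

We have $f^\circ(x)\ge u^\circ(4)S_k(x/4)$. Thus $f^\circ\gtrsim1$ on $[0,2]$, and $f^\circ\gtrsim S_k$ everywhere. For $x\ge2$ we have $S_k(x)\le1/2$, so Lemma 1(a) gives $\varphi(x)\le v(0)S_k(x/H)\lesssim2^{-1/H}S_k(x)$. The contributions of $[2,\infty)$ to $\mathbb P_n\chi$ and to $\int\varphi$ are therefore $O(2^{-1/H})$, and so is $\chi(2)$. These terms are negligible.

*Random part.* On $[0,2]$ we have $|\chi'|\lesssim|\varphi'|+\varphi|(f^\circ)'|$. Let
$$I=\int(x\vee n^{-1/2})^{1/2}|\varphi'(x)|\,dx.$$
Since $\varphi$ decreases to 0, $(x\vee n^{-1/2})^{1/2}\varphi(x)\le I$ for all $x$. Also $\int|(f^\circ)'|\lesssim1$. Integration by parts then bounds $|(\mathbb P_n-P_0)\chi1_{[0,2]}|$ by $C\omega n^{-1/2}I$, up to a negligible boundary term. With $x_1=H/r_n^2\ge n^{-1/2}$,
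$$I\le2\int(t\vee x_1)^{1/2}d\mu=2v(0)\sqrt{x_1}+\int_{x_1}^H\frac{v(x)}{\sqrt x}\,dx\lesssim H^{3/2}+\|v\|_2\sqrt{\log r_n}.$$
So the random part is $O(\omega\sqrt{\Delta\log\log n/n})$. This is $o(\Delta)$, because $n\Delta\ge\omega^4$.

*Deterministic part.* By (3.8), $|f^\circ-\gamma|\lesssim x\vee H$. On $[0,2]$, Taylor's formula gives
$$f_0\chi-\varphi=\frac{2\varphi(\tau-f^\circ)-\varphi^2}{2\gamma}+O\big(\varphi\,(x\vee H)^2+\varphi^3\big),$$
and the remainder integrates to $\tilde O(H^4)$. We now replace $\varphi$ by $v$, and then $f^\circ$ by $y$. The total error is $o(\Delta)$, by $k\to\infty$ and the three bounds
$$\|\varphi-v\|_2\le\|v\|_2\,E|V-1|^{1/2},$$
$$\int(x\vee H)|\varphi-v|\le H^{3/2}\|v\|_2\,E[(1+V)|V-1|],$$
$$\int_0^H(y-f^\circ)^2\lesssim H^3\,E[V^{-2}(1-V)_+].$$
For the first bound, monotonicity of $v$ gives $\int\{v(x/V)-v(x)\}^2dx\le\big|\int\{v(x/V)^2-v(x)^2\}\,dx\big|=|V-1|\|v\|_2^2$. For the second, integrate $\int(x\vee H)|1_{x<tV}-1_{x<t}|\,dx\le tH(1+V)|V-1|$ against $\mu$, and use $\int t\,d\mu\le\sqrt H\|v\|_2$. For the third, note that on $[0,H]$ the difference $y-u^\circ(x/V)$ vanishes unless $x>HV$, and is then $O(H/V)$.

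What remains is $\frac1{2\gamma}\int_0^H\{2v(\tau-y)-v^2\}=\{J(0)-J(v)\}/n$. ∎

### Comparison with regular staircases

Divide $(0,H]$ into $m=\lceil\sqrt{\log n}\rceil$ equal cells. Call a cell *active* if its $\nu$-mass exceeds $1/n$. Let $N$ be the number of active cells, let $0\le e_1<\dots<e_N$ be their left endpoints, and put $e_0=0$.

Move the $\mu$-mass of each active cell to its left endpoint, and discard the other cells. This turns $v$ into a step function $\bar v$ with
$$v(x+H/m)-4mH/n\le\bar v(x)\le v(x). \tag{3.10}$$
Hence $\int\bar v^2\le\int v^2$ and $\int(v-\bar v)\le\sqrt{H/m}\,\|v\|_2+4mH^2/n$. It follows that
$$J(\bar v)\le J(v)+o\big(J(v)+nH^3\big). \tag{3.11}$$

On $\mathcal A(H/2)$ we have $u(0.6H)-u(H)\ge0.2\,bH$, so some active cell meets $(0.6H,H]$. By this and (3.8),
$$d:=\min\{e_N,(\gamma-y)/b\}\in[0.55H,H].$$
Set
$$\lambda_H=(a+1)\log(1/H),\qquad B=\frac{nb^2}{24\gamma}.$$
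For a fixed integer $N_0$, define the *excess cost*
$$D=\frac n{2\gamma}\int_0^d(y+\bar v-\tau)^2+N\lambda_H-\min_{1\le N'\le N_0}\Big\{\frac{Bd^3}{N'^2}+N'\lambda_H\Big\}.$$

**Lemma 4.** *Fix $N_0$ and $\xi>0$. On $\Omega(\omega)$, for all $H$ satisfying (3.6),*
$$\Pi_Y\big(\mathcal A(H/2)\cap\{D\ge\xi nH^3\}\big)\le e^{-\xi nH^3/2}.$$

*Proof.* It suffices to prove the bound conditionally on an admissible $\mathcal O$.

*A reference prior.* Let $\Pi^*$ be the prior in which $\nu$ is instead a Gamma process with shape measure $M^{(0)}g^{(0)}(\epsilon)\,d\epsilon$ and scale $r_n$. Under $\Pi^*$, the total mass $r$ is independent of $\nu/r$, which has the law of $Q^{(0)}$. So $d\Pi/d\Pi^*$ is a function of $r$ alone, and it vanishes for $r>r_n$. By (P2) and (3.9), it lies between $(\log n)^{-C}$ and $(\log n)^C$ for $r^\circ\le r\le r_n$.

Under $\Pi^*$, given $\mathcal O$, the cell masses are independent Gamma variables. By (P1), their shapes are $e^{-\lambda_H}$ up to factors $(\log n)^{\pm C}$. A Gamma variable with such a shape $\alpha'$ and scale $r_n$ has two properties:

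- it exceeds $1/n$ with probability $O(\alpha'\log n)$;
- its density is at least $c\alpha'$ on any fixed compact subset of $(0,\infty)$.

Factors as large as $2^m(\log n)^{Cm}$ are $e^{o(nH^3)}$, and will be absorbed.

*Competitors.* Take $d'\in[H/2,H]$ with $\tau(d')\ge y$, and take $1\le N'\le N_0$. Split $[0,d')$ into $N'$ equal pieces. Let $y+\tilde v$ equal the midpoint value of $\tau$ on each piece, and let $\tilde v=0$ on $[d',H]$. Then
$$J(\tilde v)=\frac{Bd'^3}{N'^2}+\frac n{2\gamma}\int_{d'}^H(y-\tau)^2 .$$
Let $J^*$ be the minimum of $J(\tilde v)+N'\lambda_H$ over these competitors. It depends only on $\mathcal O$, and $J^*\lesssim nH^3$.

*Denominator.* Take a minimising competitor. Its $N'$ jumps lie in distinct cells, and both their locations and their sizes lie in $[cH,CH]$. The $\nu$-masses that produce them therefore lie in $[c,C]$, with constants depending on $N_0$.

Require these $N'$ cells to have those masses to within $1/m$, and require all other cells to be inactive. This event has $\Pi^*$-probability at least $\exp\{-N'\lambda_H-o(nH^3)\}$. On it, $r\le r_n$ by (3.9). Also $v-\tilde v$ is $O(H)$ on the $N'$ cells and $o(H)$ elsewhere, so $J(v)\le J(\tilde v)+o(nH^3)$. By Lemma 3,
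$$\int e^{\ell_n(f)-\ell_n(f^\circ)}\frac{d\Pi}{d\Pi^*}\,d\Pi^*(\cdot\mid\mathcal O)\ge\exp\{J(0)-J^*-o(nH^3)\}. \tag{3.12}$$

*Numerator.* Consider a member of $\mathcal A(H/2)$. On $[d,H]$, either $\bar v=0$ or $y+\bar v\ge y\ge\tau$. In both cases $(y+\bar v-\tau)^2\ge(y-\tau)^2$ there. Comparing with the competitors that have $d'=d$ gives
$$J(\bar v)+N\lambda_H\ge J^*+D.$$
If $D\ge\xi nH^3$, then Lemma 3 and (3.11) yield
$$\ell_n(f)-\ell_n(f^\circ)-N\lambda_H\le J(0)-J^*-(\xi-o(1))nH^3 .$$
A given set of $N$ cells is active with $\Pi^*$-probability at most $e^{-N\lambda_H}(\log n)^{Cm}$, and there are $2^m$ sets of cells. So the integral in (3.12), restricted to the event of the lemma, is at most $\exp\{J(0)-J^*-(\xi-o(1))nH^3\}$. Dividing by (3.12) proves the claim. ∎

### Shrinking the window

**Lemma 5.** *There are constants $R_0,c>0$ such that, on $\Omega(\omega)$,*
$$\Pi_Y\big(\mathcal G_n\setminus\mathcal A(H_0/2)\big)\le e^{-cnH_0^3}$$
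*for every $H_0\ge R_0\eta_n$ satisfying (3.6).*

*Proof.* On $\mathcal A(H/2)\setminus\mathcal A(H/4)$ there is an $x\in[H/4,H/2]$ with $|u(x)-f_0(x)|>bH/40$. Use monotonicity, (3.7) and (3.10). If $u(x)$ is too low, then $|y+\bar v-\tau|\ge bH/100$ on $[x,x+H/100]$. If it is too high, the same bound holds on $[x-H/100,x-H/m]$. Both intervals lie in $[0,d]$, so
$$D\ge c_1nH^3-BH^3/N_0^2-N_0\lambda_H,$$
where $c_1>0$ depends only on $b$ and $\gamma$. Choose first $N_0$ and then $R_0$ so large that the right side is at least $c_1nH^3/2$ for all $H\ge R_0\eta_n$.

Apply Lemma 4 with $H=2^jH_0$, $j\ge1$, stopping as soon as $H/2\ge n^{-1/5}$. At that point $\mathcal A(H/2)=\mathcal G_n$. Summing the bounds proves the lemma. ∎

### The first stair

Fix a small $\xi>0$. Work on $\Omega((\log n)^{1/4})$ with $H=R\eta_n$, where the constant $R\ge R_0\vee1$ will be chosen below. Put
$$w_*=\Big(\frac{\lambda_H}{2B}\Big)^{1/3}=(1+o(1))\Big(\frac{4(a+1)\gamma}{b^2}\Big)^{1/3}\eta_n,\qquad\text{so that}\qquad\tau(w_*/2)=\gamma_n+o(\eta_n).$$
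For $w\ge0$ we have the identity
$$Bw^3+\lambda_H=3Bw_*^2w+\Phi(w),\qquad\Phi(w)=B(w-w_*)^2(w+2w_*)\ge0. \tag{3.13}$$

Consider a member of $\mathcal A(H/2)$. Let $w_j$ be the length of $[e_{j-1},e_j)\cap[0,d)$, so that $\sum_{j=1}^Nw_j=d$. Some of these lengths may vanish. Let $y_1$ be $y$ plus the $\mu$-mass of all the active cells. This is the height of the first stair, and $y_1=f(0)+o(\eta_n)$ by (3.7).

For a constant $y'$ on an interval of length $w$ and midpoint $x$,
$$\frac n{2\gamma}\int(y'-\tau)^2=Bw^3+\frac{nw}{2\gamma}\{y'-\tau(x)\}^2 .$$
In the definition of $D$ take $N'=\lceil d/w_*\rceil$, which is at most some $N_0=N_0(R)$. Then $0\le w_*-d/N'\le w_*/N'$, so $N'\Phi(d/N')\le3Bw_*^3/N'\le C(\log n)/R$. Apply (3.13) to both staircases. The linear terms cancel, and we obtain
$$D\ge\Phi(w_1)+\frac{nw_1}{2\gamma}\{y_1-\tau(w_1/2)\}^2-\frac{C\log n}R, \tag{3.14}$$
with $C$ independent of $R$.

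Suppose that $|f(0)-\gamma_n|>\xi\eta_n$. If $|w_1-w_*|\ge\xi\eta_n/b$, the first term of (3.14) is at least $c(\xi)\log n$. Otherwise $w_1\ge w_*/2$ and $|y_1-\tau(w_1/2)|\ge\xi\eta_n/3$, so the second term is at least $c(\xi)\log n$. The constant $c(\xi)>0$ does not depend on $R$.

Choose $R$ so large that $D\ge\frac12c(\xi)\log n$ in both cases. This is a fixed multiple of $nH^3$. Lemmas 4 and 5 now give, for some $c'>0$,
$$\Pi_Y\big(\mathcal G_n\cap\{|f(0)-\gamma_n|>\xi\eta_n\}\big)\le n^{-c'}\qquad\text{on }\Omega((\log n)^{1/4}). \tag{3.15}$$

It remains to pass to expectations. Apply Lemma 5 with $\omega=\log n$ and $H_0=\eta_n\log n$. By (3.2), $|f(0)-\gamma_n|=\tilde O(\eta_n)$ on $\mathcal A(H_0/2)$. By Proposition 1, Lemma 5 and (3.5), the complement of that set has expected posterior mass $O(1/n)$. Everywhere, $f(0)=\tilde O(1)$. Combining these facts with (3.15) and (3.5),
$$E\int|f(0)-\gamma_n|\,d\Pi_Y\le\xi\eta_n+\tilde O(\eta_n)\big(n^{-c'}+e^{-c\sqrt{\log n}}\big)+\tilde O(1/n)=\xi\eta_n+o(\eta_n).$$
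Since $\xi$ is arbitrary, Proposition 2 follows. ∎

## 3.4 Proof of Proposition 3

For $0\le s\le\log^2n/n$, put $\psi(x)=-f'(x+s)/f(x+s)$. It suffices to show, uniformly in $s$ and over $\mathcal G_n$, that
$$\mathbb P_n\psi=f(0)+\tilde O(n^{-7/20}), \tag{3.16}$$
and then to integrate over $s\in[0,h/n]$.

Apply Bernstein's inequality to the intervals whose endpoints are $j/n$-quantiles of $P_0$, and sandwich any other interval between two of them. With probability $1-O(1/n)$,
$$|(\mathbb P_n-P_0)(I)|=\tilde O\big(\sqrt{P_0(I)/n}+1/n\big)\quad\text{for all intervals }I. \tag{3.17}$$
We work on this event.

As functions of $t$, $t^{-1}$ decreases and $S_k(x/t)$ increases. Chebyshev's association inequality, (2.2) and $f(0)\gtrsim1$ give
$$\int t^{-1}S_k(x/t)\,dW\le\frac{f(x)}{f(0)}\int t^{-1}dW=\tilde O(f(x)). \tag{3.18}$$
Choose $x_n\lesssim\log n$ with $f_0(x_n)=n^{-3/4}$.

*Observations beyond $x_n$.* Lemma 1(a) and (3.18) give $0\le\psi=\tilde O(n^{2/5})$. By (3.1) and (3.17), $\mathbb P_n((x_n,\infty))=\tilde O(n^{-3/4})$. These observations therefore contribute $\tilde O(n^{-7/20})$.

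*The mean on $[0,x_n]$.* Let $\varrho(x)=\log\{f(x+s)/f_0(x)\}$. By Lemma 2(ii), $\varrho$ is bounded on $[0,x_n]$, and so $\int_0^{x_n}f_0\varrho^2=\tilde O(\varepsilon_n^2+s^2)$. Since $\psi=-\varrho'-f_0'/f_0$, integration by parts gives
$$\int_0^{x_n}f_0\psi=\gamma\{1+\varrho(0)\}-f_0(x_n)\{1+\varrho(x_n)\}+\int_0^{x_n}f_0'\varrho .$$
The last two terms are $\tilde O(n^{-2/5})$. By Lemma 2(i) and (3.2), the first is $f(0)+\tilde O(n^{-8/15})$.

*The fluctuation on $[0,x_n]$.* Split $[0,x_n]$ into $O(\log n)$ intervals, on each of which $f_0$ varies by at most a factor 2. Let $K$ be one of them, with left endpoint $x'$, and put $\sigma=\bar k_n^{-1/2}$. By Lemma 1(b), (3.18) and Lemma 2(ii),
$$\int\sup_{x\in K}t^{-1}\big|S_k'((x+s)/t)\big|\,dW(t)=\tilde O\big(\sigma^{-1}f((1-\sigma)x')\big)=\tilde O\big(f_0(x')/\sigma\big).$$

A nonnegative unimodal function is a mixture of indicators of intervals, with total weight equal to its supremum. Apply this on $K$ to each function $x\mapsto t^{-1}|S_k'((x+s)/t)|$. Apply it also to $1/f(x+s)$, whose supremum is $O(1/f_0(x'))$. Since an intersection of intervals is an interval, $\psi1_K$ is a mixture of indicators of intervals with total weight $\tilde O(1/\sigma)$.

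Moreover $P_0\psi1_K\lesssim\int|f'|\lesssim1$. By (3.17) and the Cauchy–Schwarz inequality,
$$|(\mathbb P_n-P_0)\psi1_K|=\tilde O\big((n\sigma)^{-1/2}+(n\sigma)^{-1}\big)=\tilde O(n^{-2/5}).$$
Summing over $K$ and adding the three contributions proves (3.16). ∎

## 3.5 Proof of Theorem 1 and Corollary 1

*Reduction to a known endpoint.* Let $\zeta=X_{(1)}-\theta_0$. Let $Y_1,\dots,Y_{n-1}$ be the remaining observations, in their original order, minus $X_{(1)}$. Given $\zeta$, they are i.i.d. with density $f_0(\cdot+\zeta)/(1-F_0(\zeta))$. Since $\int f_0'^2/f_0<\infty$, this density is at Hellinger distance $O(\zeta)$ from $f_0$. Also $\zeta\le\log^2n/n$ with probability $1-O(1/n)$.

The law of $(\zeta,Y)$ is therefore within $\tilde O(n^{-1/2})=o(\eta_n)$, in total variation, of the law under which the $Y_i$ are i.i.d. from $f_0$ and independent of $\zeta$. All the assertions concern expectations of bounded variables, so we may work under the latter law.

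*Proof of Theorem 1.* With respect to $dh\,d\Pi_Y$, the joint posterior of $(h,f)$ has a density proportional to
$$\frac{\pi(X_{(1)}-h/n)}{\pi(\theta_0)}\,f(h/n)\prod_{i=1}^{n-1}\frac{f(Y_i+h/n)}{f(Y_i)},\qquad h\ge0. \tag{3.19}$$
Suppose that $\zeta\le\log^2n/n$ and that the events of Propositions 1 and 3 occur. On $[0,\log^2n]\times\mathcal G_n$, (P4), (3.2) and Proposition 3 show that (3.19) equals
$$\{1+\tilde O(n^{-7/20})\}\,f(0)e^{-hf(0)} .$$

The remaining region has mass $O(1/n)$ under (3.19). Indeed, the first factor integrates in $h$ to at most $n/\pi(\theta_0)$, and the second is $\tilde O(1)$. The product is at most 1, and $\Pi_Y(\mathcal G_n^c)\le e^{-n^{1/5}}$. On $\mathcal G_n$ the product is non-increasing in $h$, and is therefore at most $e^{-\gamma\log^2n/2}$ for $h\ge\log^2n$.

Hence the joint posterior is within $\tilde O(n^{-7/20})$, in total variation, of the law
$$f\sim\Pi_Y,\qquad h\mid f\sim\mathcal E(f(0)). \tag{3.20}$$
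We have $\|\mathcal E(c)-\mathcal E(c')\|_{TV}\le|c-c'|/(c\vee c')$. So, on $\{\zeta\le\log^2n/n\}$,
$$\|\Pi_n-\mathcal E(\gamma_n)\|_{TV}\le\Xi_n:=n^{-7/20}\log^Cn+\gamma_n^{-1}\int|f(0)-\gamma_n|\,d\Pi_Y+1_{\mathcal N},$$
where $\mathcal N$ is the union of the exceptional events of Propositions 1 and 3. The variable $\Xi_n$ depends only on $Y$, and $E\,\Xi_n=o(\eta_n)$ by Proposition 2. This proves the first assertion.

Two exponential densities cross once, so
$$\|\mathcal E(\gamma_n)-\mathcal E(\gamma)\|_{TV}=\sup_{x\ge0}\{e^{-(1-\rho_n)x}-e^{-x}\}=\rho_n/e+O(\rho_n^2).$$
The triangle inequality gives (1.1). ∎

*Proof of Corollary 1.* (a) On $\{\zeta\le\log^2n/n\}$ we have $|e^{-\gamma_nq_n}-\alpha|\le\Xi_n$. The event $\Xi_n>\frac12\min(\alpha,1-\alpha)$ has probability $o(\eta_n)$. Off this event, $q_n$ lies between the two bounded numbers $-\gamma_n^{-1}\log(\alpha\pm\Xi_n)$, which are independent of $\zeta$.

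For bounded $q$, we have $\Pr(n\zeta>q)=\{1-F_0(q/n)\}^n=e^{-\gamma q}+O(1/n)$. The probability that the interval misses $\theta_0$ is therefore
$$\Pr(n\zeta>q_n)=\alpha^{\gamma/\gamma_n}+O(E\,\Xi_n)+o(\eta_n)=\alpha-\alpha\log(1/\alpha)\rho_n+o(\eta_n).$$

(b) By (3.20) and Proposition 2, the posterior probability of $\{f(0)>\gamma(1-\rho_n/2)\}$ tends to 0 in probability. So, with probability tending to 1, the upper end of the interval lies below $\gamma$. ∎

# 4 Conclusion and Future Work

## 4.1 Conclusion

Under (P1)–(P4) and (F1)–(F3), the $o(1)$ error in the BvM theorem of [14] can be sharpened to order $(\log n/n)^{1/3}$, and no further. The same order is a lower bound for posterior contraction of the density, uniformly near the endpoint. The adaptivity of the prior thus does not extend to the accuracy of inference on $\theta$. Credible intervals for the endpoint are slightly conservative, while equal-tailed intervals for the height of the jump miss it asymptotically.

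## 4.2 Future Work

Our results are asymptotic statements at a fixed $f_0$, and we have given no rate for the relative error in (1.1). They do not cover densities with $f_0'(0)=0$ or with polynomial tails. Nor do they cover densities, such as the exponential, that are mixtures with a finite shape parameter. Since the heuristic attributes the bias to the vanishing width of the kernel at the endpoint, it would be natural to study kernels whose width does not vanish there.
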